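# An orbit criterion for partial stabilization of driftless systems by sampled feedback, with application to leader following

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a given part $y$ of the state of a smooth driftless system can be globally stabilized by a continuous time-varying feedback, with solutions understood in the sense of sampling. We assume that Lie brackets span the tangent spaces of the orbits, as they do for analytic systems. Controllability is not required, and no growth bounds are imposed in the free variables $z$. The answer is a homotopy condition on the individual orbits, which are linked only by a common overshoot bound. Suppose also that the brackets span the $y$-directions everywhere. Then all set-points can be stabilized with $z$ bounded, locally uniformly in the initial state, if and only if $y$ is a fibration on every orbit. In that case one periodic feedback stabilizes them all in finite time, uniformly in $z$. We apply this to following a leader of bounded speed. Examples show that the rank condition alone is insufficient, even if the bracket matrix has a bounded inverse, or if every set-point is reachable from every state.

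## 1. Introduction

In many tasks for nonholonomic systems, only some coordinates $y$ have to reach prescribed values. The remaining coordinates $z$, such as wheel angles or the state of a leader, are free and may range over a noncompact set. Partial stability theory therefore asks for estimates of $y$ that are uniform in $z$. See [3] for a survey and [4] for results on chained systems.

Grushkovskaya and Zuyev [1] introduced a rank condition adapted to this setting: the $y$-components of the control vector fields and of their first brackets should span the $y$-space. Using also bounds that are uniform in $z$, they constructed explicit oscillating feedback laws for sampled solutions. With Vasylieva, they extended the construction to reference curves [2]. Both papers point out that the partial stabilization of general nonholonomic systems is unresolved.

When the whole state is to be stabilized, the rank condition alone suffices, by Coron's theorem [5]. We ask whether the partial rank condition is sufficient in the same way and, if it is not, what exactly is missing. The new feature is that the partial condition does not imply controllability. The state space splits into orbits, which may be dense and may have different dimensions, and a feedback has to be continuous across them.

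The paper makes three contributions, all for sampled solutions and under Assumption 1 below, which every analytic system satisfies. First, we characterize the partial stabilizability of driftless systems without any rank condition (Theorem 1). Continuity across orbits turns out to impose no restriction. Second, under the partial rank condition, with brackets of any length and with $z$ kept bounded, we reduce the problem to a homotopy equivalence for one set-point and to a fibration property for all set-points (Theorems 2 and 3). In the latter case, uniformity in $z$ is automatic. Third, we apply this to a class of systems with drift that includes leader following (Theorem 4). These are existence results, with no bounds on the size of the controls. The proofs are in Section 3. Section 4 contains examples, one of which shows that the hypotheses printed in [1, Theorem 1] need to be strengthened.

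Several ingredients are known. The necessity arguments are orbitwise versions of the retraction obstruction to stabilization [6]. For a system with a single orbit, the endpoint map is a fibration [7, 8, 9], and Lemmas 1 and 2 adapt the constructions behind that result. Lemma 3 is a finite-dimensional form of Uspenskij's selection theorem [10], proved by his method. Purely topological criteria for a submersion to be a fibration are given in [11, 12]. Our use of these ideas is to select controls rather than paths. The selection problem is then open even where the dimension of the orbits jumps.

*Basic notations.*

- $\mathcal U=L^1([0,1];\mathbb R^m)$ is the space of controls.
- $u*u'\in\mathcal U$ equals $2u(2t)$ on $[0,\frac12)$ and $2u'(2t-1)$ on $[\frac12,1]$.
- $CK$ is the cone $K\times[0,1]/K\times\{0\}$, with base $K=K\times\{1\}$. The cone over the empty set is a point.
- $E(q)=\{a:(q,a)\in E\}$ is the slice of a subset $E$ of a product.
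- $\mu(r)=1/\ln(1+1/r)$, with $\mu(0)=0$. This function is continuous and increasing, and $\mu(r)\ge r$.

## 2. Main Results

### 2.1. Problem statement

Consider the system
$$\dot x=\sum_{k=1}^m f_k(x)u_k,\qquad x=(y,z)\in D=\mathbb R^{n_1}\times D_2. \tag{1}$$
Here $D_2$ is a connected smooth manifold, for instance a domain or a torus, $n=\dim D$, and the fields $f_k$ are of class $C^\infty$. They need not be complete. Put $p(x)=y$ and, for a set-point $y^*$, put $D^*=p^{-1}(y^*)$.

Fix $\varepsilon>0$ and let $\tau_j=j\varepsilon$. We use the solution concept of [1].

**Definition 1.** A *feedback* is a continuous map $v:\mathbb R^+\times D\to\mathbb R^m$. Its *$\pi_\varepsilon$-solutions* are the solutions of (1) with $u=v(t,x(\tau_j))$ for $t\in[\tau_j,\tau_{j+1})$. The initial time $t_0$ is one of the $\tau_j$.

**Definition 2.** Let all $\pi_\varepsilon$-solutions of a feedback exist for all $t\ge t_0$. The feedback *globally stabilizes* $y^*$ if the following hold, with constants independent of $t_0$ and $z(t_0)$:

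- for each $\Delta>0$ there is $\delta>0$ such that $\|y(t_0)-y^*\|<\delta$ implies $\|y(t)-y^*\|<\Delta$ for $t\ge t_0$;
- for all $\delta,\Delta>0$ there is $t_1$ such that $\|y(t_0)-y^*\|<\delta$ implies $\|y(t)-y^*\|<\Delta$ for $t\ge t_0+t_1$.

The feedback *regulates $y$ to $y^*$* if, for $t_0=0$, the set $D^*$ is invariant and the solutions starting in any compact set stay in a compact subset of $D$ and satisfy $y(t)\to y^*$ uniformly.

The first notion is the global $y$-asymptotic stability of [1]. The second drops uniformity in $z$ but keeps $z$ bounded.

**Problem 1.** Find necessary and sufficient conditions for the existence of a globally stabilizing feedback, and of a regulating feedback.

The *orbit* $\mathcal O(x)$ is the set of states reachable from $x$. Orbits are connected immersed submanifolds that partition $D$, and we give them their manifold topology. A continuous map from a polyhedron or a manifold to $D$ whose image lies in an orbit is also continuous as a map to that orbit [13, 14]. Let $\mathcal L_x\subset T_x\mathcal O(x)$ be the span at $x$ of the fields $f_k$ and all their iterated brackets.

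**Assumption 1.** $\mathcal L_x=T_x\mathcal O(x)$ for all $x\in D$.

This holds if the system is analytic [15]. By the Frobenius theorem, it also holds if $\dim\mathcal L_x$ is constant.

### 2.2. Conditions for partial stabilizability

**Definition 3.** Let $T\subset G$ and $T'\subset G'$ be subsets of an orbit, with $G\subset G'$ and $T\subset T'$. We write $(G,T)\searrow(G',T')$ if every continuous map $(K,L)\to(G,T)$ of a compact polyhedral pair can be deformed within $G'$, with $L$ held fixed, to a map into $T'$. The case $L=\emptyset$ is included.

It is enough to find a deformation during which $L$ moves inside $T'$, because $K\times[0,1]$ strongly deformation retracts onto $(L\times[0,1])\cup(K\times\{1\})$. If $T\subset G$ are manifolds, then $(G,T)\searrow(G,T)$ holds exactly when the inclusion $T\hookrightarrow G$ is a homotopy equivalence [16, Section 4.1].

For $0<r\le\infty$, put $\mathcal O_r=\mathcal O\cap\{\|y-y^*\|<r\}$.

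**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) Some feedback globally stabilizes $y^*$.*

*(b) Some feedback of class $C^\infty$ globally stabilizes $y^*$.*

*(c) There is a continuous nondecreasing $\sigma:[0,\infty]\to[0,\infty]$, with $\sigma(0)=0$ and $\sigma(r)\ge r$, such that every orbit satisfies*
$$(\mathcal O_r,\mathcal O_\eta)\searrow(\mathcal O_{\sigma(r)},\mathcal O_{\sigma(\eta)})\qquad\text{for }0<\eta\le r\le\infty. \tag{2}$$

**Remark 1.** Stabilizability thus depends only on the partition into orbits. Different orbits share the overshoot bound $\sigma$, and nothing else is required to relate their deformations. The local problem, in which only the solutions with $\|y(t_0)-y^*\|<\delta$ for some $\delta>0$ are considered, is characterized by (2) restricted to $r\le r_0$ for some $r_0>0$.

The rank condition of [1], with brackets of arbitrary length, reads
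$$dp(\mathcal L_x)=\mathbb R^{n_1}. \tag{3}$$

**Theorem 2.** *Let Assumption 1 hold, and let (3) hold on $D^*$. The following are equivalent.*

*(a) Some feedback regulates $y$ to $y^*$.*

*(b) For every orbit, the inclusion $\mathcal O\cap D^*\hookrightarrow\mathcal O$ is a homotopy equivalence.*

*(c) There is an $\varepsilon$-periodic feedback, vanishing on $D^*$, whose $\pi_\varepsilon$-solutions all reach $D^*$ within one period and then remain at rest.*

If all set-points are considered together, the weak notion of regulation implies uniform estimates.

**Theorem 3.** *Let Assumption 1 hold, and let (3) hold on $D$. The following are equivalent.*

*(a) For each $y^*\in\mathbb R^{n_1}$, some feedback regulates $y$ to $y^*$.*

*(b) For every orbit, $p:\mathcal O\to\mathbb R^{n_1}$ is a Serre fibration.*

*(c) There is a continuous map $w:[0,1]\times D\times\mathbb R^{n_1}\to\mathbb R^m$, with $w(t,x,b)=0$ if $t\in\{0,1\}$ or $p(x)=b$, such that every solution of (1) with $u=w(t,x(0),b)$ exists on $[0,1]$ and satisfies*
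$$y(1)=b,\qquad \|y(t)-b\|\le\mu\big(2\|y(0)-b\|\big)\quad\text{for }0\le t\le1. \tag{4}$$

*In this case, the periodic extension of $\varepsilon^{-1}w(t/\varepsilon,x,y^*)$ globally stabilizes each $y^*$.*

The bound (4) does not depend on $z(0)$, on the set-point, or on the system.

On the open set where (3) holds, a partition of unity gives smooth vector fields $V_1,\dots,V_{n_1}$ with $V_i(x)\in\mathcal L_x$ and $dp\,V_i=\partial_{y_i}$.

**Corollary 1.** *Let Assumption 1 hold, and let (3) hold on $D$. The conditions of Theorem 3 are satisfied in each of the following cases:*

*(i) $\mathcal L_x=T_xD$ for all $x$;*

*(ii) $D_2$ is compact;*

*(iii) $D_2=\mathbb R^{n_2}$, and the $V_i$ can be chosen so that, for $y$ in any bounded set, their $z$-components are bounded by some continuous $\omega(\|z\|)>0$ with $\int_0^\infty dr/\omega(r)=\infty$.*

For example, (iii) holds if the matrix $\mathcal F$ of [1] has a bounded inverse and the fields and brackets from which it is formed grow at most linearly in $z$.

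### 2.3. Systems with drift and leader following

Now add a drift $f_0(t,x)$, with $y$-component $g_0$, to the right-hand side of (1).

**Assumption 2.** The field $f_0$ is continuous, locally Lipschitz in $x$, and bounded on $\mathbb R^+\times C$ for each compact $C\subset D$. The solutions of $\dot x=f_0(t,x)$ exist for all future times, and $\|g_0\|\le M$ for a constant $M$.

**Theorem 4.** *Let system (1) satisfy the hypotheses and the equivalent conditions of Theorem 3, and let Assumption 2 hold. For all $y^*$ and $\varepsilon>0$, there is an $\varepsilon$-periodic feedback such that all $\pi_\varepsilon$-solutions of the system with drift exist for $t\ge t_0$ and satisfy*
$$\|y(t)-y^*\|\le\rho+\mu(2\rho)\quad\text{for }t\ge t_0+\varepsilon,\qquad\text{where }\rho=(M+1)\varepsilon .$$
*If instead the sampling times satisfy $\tau_j\to\infty$ and $\tau_{j+1}-\tau_j\to0$, then some feedback gives $y(t)\to y^*$ uniformly over all initial states.*

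Consider a leader $\dot x^L=f(t,x^L)$ in $\mathbb R^{n_1}$, with $f$ bounded, continuous and locally Lipschitz in $x^L$. Let the $\ell$-th follower be a driftless system with state $(x^\ell,\zeta^\ell)$ that satisfies the hypotheses and conditions of Theorem 3 with respect to $x^\ell\in\mathbb R^{n_1}$. Following [1], put
$$y=x^\ell-x^L-d_\ell,\qquad z=(\zeta^\ell,x^L).$$
The controls do not move $x^L$, so on each orbit $y$ is a translate of $x^\ell$. Hence Theorem 4 applies to each follower separately. Fixed sampling gives any prescribed formation accuracy. Shrinking sampling steps give $x^\ell-x^L-d_\ell\to0$, with controls that are in general unbounded as $t\to\infty$.

## 3. Proofs

Let $X(t;x,u)$ be the solution of (1) with initial state $x$ and control $u\in\mathcal U$. It exists on $[0,1]$ for an open set of pairs $(x,u)$, and it depends continuously on $(x,u)$ in the uniform topology. Denote by $\mathcal U(x;G,T)$ the set of controls for which this solution exists, stays in $G$, and ends in $T$.

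### 3.1. Steering within one orbit

**Lemma 1.** *Let $S$ be an orbit or an open subset of $D$. Let $P:S\to B$ be a smooth map to a manifold, with $dP(\mathcal L_x)=T_{P(x)}B$ for all $x\in S$. Then there are an open neighborhood $\Omega\subset S\times B$ of the graph of $P$ and a continuous map $c:\Omega\to C([0,1];\mathbb R^m)$ such that*
$$c(x,P(x))=0,\qquad P\big(X(1;x,c(x,b))\big)=b .$$
*The controls $c(x,b)$ vanish at $t=0$ and $t=1$. Near each point of the graph, $\|c(x,b)\|_\infty\le C\operatorname{dist}(P(x),b)^{1/l}$ for some $C$ and $l$.*

*Proof.* Let $Y$ be an iterated bracket of length $l\ge1$. The usual commutator construction (see [9, Proposition 2]) gives finite compositions $\Gamma^\pm(\tau,\cdot)$ of the flows $\exp(\pm\tau f_k)$ such that, in local coordinates,
$$\Gamma^\pm(\tau,x)=x\pm\tau^lY(x)+\tau^{l+1}R^\pm(\tau,x)$$
with smooth $R^\pm$. Hence $\Psi^a(x)=\Gamma^{\operatorname{sign}a}(|a|^{1/l},x)$ is of class $C^1$ in $(a,x)$ near $a=0$, with $\Psi^0=\mathrm{id}$ and $\partial_a\Psi^a|_{a=0}=Y$. This map is realized by the control $|a|^{1/l}u^{\pm}(t)$, where $u^\pm$ are fixed smooth functions supported in any prescribed subinterval of $(0,1)$.

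Enumerate the brackets as $Y_1,Y_2,\dots$, with corresponding maps $\Psi_j^a$, and assign disjoint subintervals to them. A partition of unity gives linear forms $\alpha_j(x)$ on $T_{P(x)}B$, smooth in $x$ and with locally finite supports, such that
$$\sum_j\big(\alpha_j(x)e\big)\,dP\,Y_j(x)=e\qquad\text{for all }e\in T_{P(x)}B .$$
Put
$$\Theta(x,e)=\cdots\circ\Psi_2^{\alpha_2(x)e}\circ\Psi_1^{\alpha_1(x)e}(x).$$
The map $(x,e)\mapsto(x,P\Theta(x,e))$ is defined and of class $C^1$ near the zero section of $P^*TB$. It takes the zero section diffeomorphically onto the graph of $P$, and its differential is invertible there. It is therefore a diffeomorphism between neighborhoods of these submanifolds.

Write its inverse as $(x,b)\mapsto(x,e(x,b))$, and let $c(x,b)$ be the control that realizes $\Theta(x,e(x,b))$. The estimate follows because $e$ is of class $C^1$ and vanishes on the graph, and locally only finitely many brackets are used. ∎

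**Lemma 2.** *Let Assumption 1 hold. Let $(G,T)\searrow(G',T')$ for open subsets of an orbit $\mathcal O$, and let $x\in G$. Then every continuous map $K\to\mathcal U(x;G,T)$ of a compact polyhedron extends to a continuous map $CK\to\mathcal U(x;G',T')$. In particular, taking $K=\emptyset$, the latter set is nonempty.*

*Proof.* Let $\kappa\mapsto u_\kappa$ be the given map. For $a=(\kappa,\lambda)\in CK$, put
$$u_a=u_\kappa\mathbf 1_{[0,\lambda]},\qquad \varphi(a)=X(1;x,u_a),$$
with $u_a=0$ at the apex. Then $u_a$ is continuous in $a$, and $\varphi$ maps $(CK,K)$ to $(G,T)$. Let $H_s$, $0\le s\le1$, be a deformation of $\varphi$ as in Definition 3.

Apply Lemma 1 with $S=B=\mathcal O$ and $P=\mathrm{id}$. The pairs in $\Omega$ whose connecting trajectory lies in $G'$ form an open neighborhood of the diagonal of $G'$. By compactness, for large $N$ this neighborhood contains all pairs
$$\big(H_{i/N}(a),H_{(i+1)/N}(a)\big),\qquad a\in CK,\quad 0\le i<N .$$
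Concatenate the $N$ connecting controls into a control $u_a'\in\mathcal U$. It is continuous in $a$, it steers $\varphi(a)$ into $T'$ within $G'$, and it vanishes for $a\in K$.

Thus $a\mapsto u_a*u_a'$ maps $CK$ to $\mathcal U(x;G',T')$, and it equals $u_\kappa*0$ on $K$. The time rescalings $\theta^{-1}u_\kappa(t/\theta)\mathbf 1_{[0,\theta]}(t)$, $\frac12\le\theta\le1$, form a homotopy from $u_\kappa*0$ to $u_\kappa$ in the same set. Attaching this homotopy to the base of the cone gives the extension. ∎

### 3.2. Choosing controls continuously across orbits

**Lemma 3** (cf. [10])**.** *Let $Q$ be a smooth manifold of dimension $d$, and let $E_1\subset\dots\subset E_{d+1}$ be open subsets of $Q\times\mathcal U$. Suppose that, for each $q$, the slice $E_1(q)$ is nonempty and every continuous map $K\to E_k(q)$ of a compact polyhedron, $k\le d$, extends to $CK\to E_{k+1}(q)$. Then there is a continuous $s:Q\to\mathcal U$ with $s(q)\in E_{d+1}(q)$ for all $q$.*

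*Proof.* We construct locally finite open covers $\mathcal W_1,\dots,\mathcal W_{d+1}$ of $Q$, regarded as disjoint indexed families. Let $\mathcal K_k$ be the simplicial complex whose simplices are the collections of members of $\mathcal W_1,\dots,\mathcal W_k$, at most one from each cover, whose closures have a common point. Let $\mathcal K_k(q)$ be the finite subcomplex of those collections for which $q$ is such a point. Together with the covers, we construct maps $\psi_k:\mathcal K_k\to\mathcal U$, continuous on simplices, such that
$$\psi_k(\mathcal K_k(q))\subset E_k(q)\qquad\text{for all }q. \tag{5}$$

Start with $\mathcal K_0=\emptyset$. Given $\psi_k$, extend its restriction to $\mathcal K_k(q)$ to a map $\psi^q:C\mathcal K_k(q)\to E_{k+1}(q)$. By local finiteness, compactness and openness, $q$ has a neighborhood $U_q$ such that
$$\mathcal K_k(q')\subset\mathcal K_k(q)\quad\text{and}\quad\psi^q(C\mathcal K_k(q))\subset E_{k+1}(q')\qquad\text{for }q'\in U_q .$$
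Choose $\mathcal W_{k+1}$ so that the closure of each member $W$ lies in some $U_{q(W)}$. Every simplex of $\mathcal K_{k+1}$ that contains the vertex $W$ then lies in the cone with apex $W$ over $\mathcal K_k(q(W))$. Define $\psi_{k+1}=\psi^{q(W)}$ on these simplices and $\psi_{k+1}=\psi_k$ on $\mathcal K_k$. Cones with different apexes meet only in $\mathcal K_k$, so this is consistent, and (5) holds for $k+1$.

Now triangulate $Q$ so finely that the open star of each vertex lies in some member of each of the $d+1$ covers. For a simplex $\Sigma$ of dimension $k$, choose $W(\Sigma)\in\mathcal W_{k+1}$ containing the open star of $\Sigma$. If $\Sigma_0\subsetneq\dots\subsetneq\Sigma_i$, then the sets $W(\Sigma_0),\dots,W(\Sigma_i)$ belong to different covers, and their closures contain $\Sigma_i$. Sending the barycenter of $\Sigma$ to $W(\Sigma)$ therefore defines a simplicial map $\nu$ from the barycentric subdivision of $Q$ to $\mathcal K_{d+1}$, with $\nu(q)\in\mathcal K_{d+1}(q)$. Take $s=\psi_{d+1}\circ\nu$. ∎

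The next lemma is the basis of all the sufficiency proofs.

**Lemma 4.** *Let Assumption 1 hold. Let $Q$ be a smooth manifold of dimension $d$, and let $\xi:Q\to D$ be continuous. Let $T_k\subset G_k$, $0\le k\le d+1$, be open subsets of $Q\times D$ that increase with $k$. Suppose that, for each $q$ and $\mathcal O=\mathcal O(\xi(q))$, we have $\xi(q)\in G_0(q)$ and*
$$\big(\mathcal O\cap G_k(q),\,\mathcal O\cap T_k(q)\big)\searrow\big(\mathcal O\cap G_{k+1}(q),\,\mathcal O\cap T_{k+1}(q)\big),\qquad 0\le k\le d .$$
*Let $A\subset Q$ be a closed set on which $\xi(q)\in T_0(q)$. Then there is $s\in C^\infty([0,1]\times Q;\mathbb R^m)$, vanishing for $q\in A$ and near $\{0,1\}\times Q$, such that*
$$s(\cdot,q)\in\mathcal U\big(\xi(q);G_{d+1}(q),T_{d+1}(q)\big)\qquad\text{for all }q .$$

*Proof.* The sets $\hat E_k=\{(q,u):u\in\mathcal U(\xi(q);G_k(q),T_k(q))\}$ are open in $Q\times\mathcal U$. On the open set $Q_0=\{q:\xi(q)\in T_0(q)\}$, the zero control belongs to $\hat E_0(q)$. Hence there is a continuous $\delta:Q_0\to(0,\infty)$ such that $\hat E_0(q)$ contains the ball $\{\|u\|_{L^1}<\delta(q)\}$.

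Choose a closed subset $A'$ of $Q$ with $A\subset\operatorname{int}A'$ and $A'\subset Q_0$, and put
$$E_k=\hat E_k\setminus\{(q,u):q\in A',\ \|u\|_{L^1}\ge\delta(q)\}.$$
These sets are open, and they satisfy the hypotheses of Lemma 3. For $q\in A'$ this holds because the slices are balls, and for $q\notin A'$ it follows from Lemma 2. We obtain a continuous selection $s_0$ of $E_{d+1}$.

By openness, $E_{d+1}(q)$ contains a ball about $s_0(q)$ whose radius is positive and continuous in $q$. Since $C_c^\infty((0,1);\mathbb R^m)$ is dense in $\mathcal U$, a smooth partition of unity $\{\chi_i\}$ gives a selection $\sum_i\chi_i(q)u_i(t)$ in these balls, with $u_i\in C_c^\infty$. Finally, multiply it by a smooth function $Q\to[0,1]$ that vanishes on $A$ and equals $1$ outside $A'$. The result is still a selection, because the slices over $A'$ are balls centered at zero. ∎

### 3.3. Proof of Theorem 1

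Let $y^*=0$. The implication (b)⇒(a) is trivial.

**(a)⇒(c).** By uniform stability, there is a function $\sigma$ of the required kind such that $\|y(0)\|<r$ implies $\|y(t)\|<\sigma(r)$ for all $t\ge0$. Here $\sigma$ is allowed to be infinite away from zero. The $\pi_\varepsilon$-solutions stay in their orbits and depend continuously on the initial state.

Move a given map $(K,L)\to(\mathcal O_r,\mathcal O_\eta)$ along these solutions. It remains a map into $(\mathcal O_{\sigma(r)},\mathcal O_{\sigma(\eta)})$. By attractivity, its whole image lies in $\mathcal O_{\sigma(\eta)}$ after a finite time. This proves (2).

**(c)⇒(b).** Write $\sigma^k$ for the $k$-th iterate of $\sigma$, and put $\bar\sigma=\sigma^{n+1}$ and $\beta(r)=\bar\sigma(3r)$. For $\eta>0$, apply Lemma 4 with $Q=D$, $\xi=\mathrm{id}$, $A=\{\|y\|\le\eta/2\}$, and
$$G_k(x)=\{x':\|y'\|<\sigma^k(\|y\|+\eta)\},\qquad T_k(x)=\{x':\|y'\|<\sigma^k(\eta)\}.$$
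We obtain a smooth $s_\eta$ that vanishes on $A$ and whose trajectories satisfy
$$\|y(1)\|<\bar\sigma(\eta),\qquad \|y(t)\|\le\beta(\|y(0)\|)\quad\text{for }0\le t\le 1. \tag{6}$$
The second inequality holds because the trajectory is constant if it starts in $A$, while $\|y\|+\eta<3\|y\|$ outside $A$.

Choose $\eta_j>0$ with $\bar\sigma(\eta_0)\le1$ and $\bar\sigma(\eta_{j+1})\le\eta_j/2$. Define a smooth feedback by
$$v(t,x)=\varepsilon^{-1}s_{\eta_j}(t/\varepsilon-j,x),\qquad t\in[\tau_j,\tau_{j+1}).$$
Consider a solution starting at $\tau_i$. For $j\ge i$, (6) gives $\|y(\tau_{j+1})\|<\bar\sigma(\eta_j)\le2^{-j}$. Hence $\|y(t)\|\le\beta(2^{-j})$ on $[\tau_{j+1},\tau_{j+2}]$, which proves uniform attractivity.

To prove stability, let $r=\|y(\tau_i)\|$. If $r=0$, the solution is constant. Otherwise it is constant up to the time $\tau_j$, where $j\ge i$ is the first index with $\eta_j/2<r$. On $[\tau_j,\tau_{j+2}]$, we have $\|y(t)\|\le\beta(\beta(r))$ by (6). For $l\ge j+2$,
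$$\|y(\tau_l)\|<\bar\sigma(\eta_{l-1})\le\eta_j/2<r .$$
Thus $\|y(t)\|\le\beta(\beta(r))$ for all $t\ge\tau_i$, and this bound tends to zero with $r$. ∎

For the local statement in Remark 1, the necessity proof is unchanged. For sufficiency, choose $\delta\le1$ with $\bar\sigma(3\delta)\le r_0$, take $Q=\{\|y\|<2\delta\}$, and require $\bar\sigma(\eta_0)\le\delta$. Extend $s_\eta$ to $D$ using a cutoff that equals $1$ on $\{\|y\|\le\delta\}$. A solution starting in this set has all its samples there, so the same estimates apply.

### 3.4. Proofs of Theorems 2 and 3 and Corollary 1

We first construct neighborhoods of the target sets that are adapted to the orbits. Let $D^\circ$ be the open set where (3) holds. Apply Lemma 1 to $p:D^\circ\to\mathbb R^{n_1}$, obtaining $\Omega$ and $c$. For any $C$ and $l$, we have $Cr^{1/l}\le\mu(r)$ for small $r$. We may therefore shrink $\Omega$ so that the trajectory from $x=(y,z)$ with control $c(x,b)$ satisfies
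$$\|y(t)-b\|\le\mu(\|y-b\|)\qquad\text{for }(x,b)\in\Omega. \tag{7}$$

Let $\Lambda_t(x,b)$ be the integral curve from $x$ of the field $\sum_i(b_i-y_i)V_i$, where the coefficients are frozen at the initial point. Then
$$p\Lambda_t(x,b)=y+t(b-y),\qquad \Lambda_s(\Lambda_t(x,b),b)=\Lambda_{t+s(1-t)}(x,b).$$
This curve stays in $\mathcal O(x)$, since the $V_i$ are tangent to all orbits.

Let $\mathcal N$ be the set of pairs $(x,b)$ such that $\Lambda_t(x,b)$ exists and $(\Lambda_t(x,b),b)\in\Omega$ for all $t\in[0,1]$. It is an open subset of $\Omega$ that contains the graph of $p|_{D^\circ}$. Put $\mathcal N_b=\{x:(x,b)\in\mathcal N\}$. The two identities above give the following property.

> **(R)** If $p^{-1}(b)\subset D^\circ$ and $0<r\le\infty$, then $\Lambda_t(\cdot,b)$ is a strong deformation retraction of $\mathcal O\cap\mathcal N_b\cap\{\|y-b\|<r\}$ onto $\mathcal O\cap p^{-1}(b)$, for every orbit $\mathcal O$.

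If a control $u$ steers $x$ into $\mathcal N_b$, we call
$$u*c\big(X(1;x,u),b\big)$$
its *completion*. The completion steers $x$ to $p^{-1}(b)$.

**Proof of Theorem 2.** By (3), $\mathcal O\cap D^*$ is a submanifold of $\mathcal O$. The implication (c)⇒(a) follows from continuous dependence on the initial state.

Assume (a), and move a map $(K,L)\to(\mathcal O,\mathcal O\cap D^*)$ along the $\pi_\varepsilon$-solutions. The image of $L$ stays in $D^*$, and the image of $K$ stays in a compact set $C\subset D$. On the compact set $C\setminus\mathcal N_{y^*}$, the function $\|y-y^*\|$ is bounded away from zero. The image of $K$ therefore lies in $\mathcal N_{y^*}$ after a finite time, and (R) then deforms it into $\mathcal O\cap D^*$. This proves (b).

Assume (b). By (R), the inclusion $\mathcal O\cap\mathcal N_{y^*}\hookrightarrow\mathcal O$ is a homotopy equivalence. Apply Lemma 4 with
$$Q=D,\qquad\xi=\mathrm{id},\qquad G_k(x)=D,\qquad T_k(x)=\mathcal N_{y^*},\qquad A=D^* .$$
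The completions of the resulting controls are continuous in $(t,x)$, and they vanish for $t\in\{0,1\}$ and for $x\in D^*$. Rescaling them to $[0,\varepsilon]$ and extending periodically gives (c). ∎

**Proof of Theorem 3.** Call a continuous map $\Pi:D\times\mathbb R^{n_1}\to D$ a *lifting map* if
$$\Pi(x,b)\in\mathcal O(x),\qquad p\Pi(x,b)=b,\qquad\Pi(x,p(x))=x .$$
The existence of a lifting map implies (b). Indeed, a homotopy $h_t:K\to\mathbb R^{n_1}$ with initial lift $\tilde h_0:K\to\mathcal O$ is lifted by $\Pi(\tilde h_0,h_t)$.

**(c)⇒(b).** The endpoint $X(1;x,w(\cdot,x,b))$ is a lifting map.

**(b)⇒(a).** Given $\varphi:(K,L)\to(\mathcal O,\mathcal O\cap D^*)$, lift the straight-line homotopy from $p\varphi$ to the constant map $y^*$. The lift keeps $L$ in $D^*$ and ends in $D^*$. So condition (b) of Theorem 2 holds for every $y^*$.

**(a)⇒(c).** We apply Lemma 4 twice. By Theorem 2 and (R), every inclusion $\mathcal O\cap\mathcal N_b\hookrightarrow\mathcal O$ is a homotopy equivalence. First take
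$$Q=D\times\mathbb R^{n_1},\qquad\xi(x,b)=x,\qquad G_k(x,b)=D,\qquad T_k(x,b)=\mathcal N_b,$$
and let $A$ be the graph of $p$. The endpoints of the completed controls form a lifting map $\Pi$.

These controls may have an arbitrarily large overshoot. However, for all $b$ and $r>0$, the homotopy
$$(x,t)\mapsto\Pi\big(x,\,y+t(b-y)\big) \tag{8}$$
is a strong deformation retraction of $\mathcal O\cap\{\|y-b\|<r\}$ onto $\mathcal O\cap p^{-1}(b)$.

For the second application, let $Q$ be the complement of the graph of $p$ in $D\times\mathbb R^{n_1}$. Keep the same $\xi$, and put
$$G_k(x,b)=\{x':\|y'-b\|<2\|y-b\|\},\qquad T_k(x,b)=G_k(x,b)\cap\mathcal N_b .$$
By (8) and (R), the intersections of both sets with $\mathcal O(x)$ deformation retract onto $\mathcal O(x)\cap p^{-1}(b)$. The inclusion of one intersection in the other is therefore a homotopy equivalence, as Lemma 4 requires. Let $A$ be the intersection of $Q$ with a closed neighborhood of the graph of $p$ that is contained in $\mathcal N$.

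The resulting map $s$ vanishes on $A$, so it extends by zero to the graph. Let $w(\cdot,x,b)$ be the completion of $s(\cdot,x,b)$. It has the required continuity and vanishing properties, and it gives $y(1)=b$. Put $r=\|y(0)-b\|$. For $t\le\frac12$, we have $\|y(t)-b\|\le2r\le\mu(2r)$. For $t\ge\frac12$, (7) gives $\|y(t)-b\|\le\mu(2r)$. This proves (4).

Under the periodic feedback obtained from $w$, every solution is at rest in $D^*$ after one period. The last assertion of the theorem therefore follows from (4). ∎

**Proof of Corollary 1.** In case (i), the only orbit is $D$, and $p$ is a trivial fibration. In cases (ii) and (iii), the $y$-component of $\Lambda_t(x,b)$ stays on a segment, and the $z$-component cannot leave all compact sets in finite time. Hence $\Lambda_1$ is defined everywhere, and it is a lifting map. ∎

### 3.5. Proof of Theorem 4

Extend $w$ by zero for $t\ge1$. On $[\tau_j,\tau_j+\varepsilon]$, apply the control
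$$u=h^{-1}w\big((t-\tau_j)/h,\;x(\tau_j),\;y^*\big),\qquad 0<h\le\varepsilon. \tag{9}$$
In the time variable $\theta=(t-\tau_j)/h\in[0,1]$, the system is the driftless system of Theorem 3(c) perturbed by $hf_0$.

For initial states in a compact set, the unperturbed trajectories lie in a compact set. On a neighborhood of this set, $f_0$ is bounded uniformly in time. By Grönwall's inequality, there is $h_0>0$, independent of $\tau_j$, such that for $h\le h_0$ the perturbed solutions exist for $\theta\in[0,1]$ and their $y$-components differ from the unperturbed ones by at most $\varepsilon$. A partition of unity gives a continuous function $h:D\to(0,\varepsilon]$ with this property for every initial state. With $h=h(x(\tau_j))$, formula (9) defines a continuous periodic feedback.

After the time $\tau_j+h$, the control is zero. The solution therefore continues to the end of the period, with $\|\dot y\|\le M$. Together with (4), this gives
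$$\|y(\tau_{j+1})-y^*\|\le\rho,\qquad \|y(t)-y^*\|\le\rho+\mu\big(2\|y(\tau_j)-y^*\|\big)\quad\text{on }[\tau_j,\tau_{j+1}],$$
which proves the first assertion.

For the second assertion, use the same construction on each interval, with $\varepsilon$ replaced by $\varepsilon_j=\tau_{j+1}-\tau_j$. On each interval after the first, the error is at most $(M+1)\varepsilon_j+\mu\big(2(M+1)\varepsilon_{j-1}\big)$, which tends to zero. ∎

## 4. Examples

### 4.1. A uniformly invertible bracket matrix is not enough

Let $\phi(z)=z+z^3/3$, and consider the analytic system on $\mathbb R^3\times\mathbb R$ given by
$$\dot y_1=u_1,\qquad\dot y_2=u_2,\qquad\dot y_3=\frac{u_1\cos\phi+u_2\sin\phi}{1+z^2},\qquad\dot z=u_1\cos\phi+u_2\sin\phi .$$
Here $[f_1,f_2]=\partial_{y_3}+(1+z^2)\partial_z$. With $g_k=dp\,f_k$, the matrix used in [1] is
$$\mathcal F=\big(g_1,\ g_2,\ dp\,[f_1,f_2]\big)=\begin{pmatrix}1&0&0\\0&1&0\\ \frac{\cos\phi}{1+z^2}&\frac{\sin\phi}{1+z^2}&1\end{pmatrix}.$$
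Its inverse is bounded. The derivatives $L_{f_i}g_k$ are bounded, there is no drift, and $z$ cannot escape in finite time under bounded controls. So assumptions A1–A4 of [1] hold.

However, $y_3-\arctan z$ is a first integral. Given $\delta>0$, take $y(0)=(0,0,\delta)$ and choose $z(0)$ with $\arctan z(0)<-\pi/2+\delta/2$. Then $y_3(t)>\delta/2$ for all $t$ and all controls.

Consequently, [1, Theorem 1] needs more than its printed hypotheses. Its proof also uses Lipschitz constants of the $z$-components of the $f_k$ and bounds on the second Lie derivatives of the $g_k$, both uniform in $z$. These bounds fail here, and they are assumed explicitly in [2].

The same construction works with $\phi'=1+z^2$ replaced by any smooth even function $\omega\ge1$ with $\int dz/\omega(z)<\infty$. One can take $V_1=\partial_{y_1}$, $V_2=\partial_{y_2}$ and $V_3=\partial_{y_3}+\omega\,\partial_z$. In this sense, the integral condition in Corollary 1(iii) is sharp.

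### 4.2. Reachability of every set-point is not enough

Consider the system
$$\dot y=(1+2z_1z_2)u_1+(z_1^2+az_1)u_2,\qquad\dot z_1=u_1,\qquad\dot z_2=u_2,$$
with a real parameter $a$. We have $[f_1,f_2]=a\,\partial_y$. For $a\ne0$, every set-point is globally stabilizable by Corollary 1(i).

For $a=0$, the orbits are the graphs $y=P(z)+\mathrm{const}$, where $P=z_1+z_1^2z_2$ is Broughton's polynomial [17]. This polynomial is surjective and has no critical points. So (3) holds everywhere, and every set-point is reachable from every state.

Fix $y^*$ and consider the orbit $y=y^*-1+P(z)$. Its points with $z=(1,0)$ and $z=(-1,2)$ lie in $D^*$. Every path between them in the orbit crosses $z_1=0$, where $|y-y^*|=1$. Hence (2) fails as soon as $\sigma(\eta)\le1$, and condition (b) of Theorem 2 fails as well. For $a=0$, no feedback globally stabilizes any set-point or regulates $y$ to it.

### 4.3. Higher obstructions and the role of sampling

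Let $\chi\ge0$ be a smooth function on $\mathbb R^{n_1}$, and put $W=\{\chi>0\}$. Every open set arises in this way. The system
$$\dot y=u,\qquad\dot z=-\frac{\nabla\chi(y)\cdot u}{\chi(y)+e^{-2z}}$$
satisfies Assumption 1 and (3). It has the first integral $H=\chi(y)e^z-e^{-z}$. The negative levels of $H$ are graphs over $\mathbb R^{n_1}$, and the other levels are graphs over $W$.

Let $W$ be connected and contain $y^*=0$. By Theorem 2, a regulating feedback exists if and only if $W$ is contractible. For a punctured space $W$ with $n_1\ge2$, the first obstruction lies in $\pi_{n_1-1}$. Thus homotopy groups of arbitrarily high degree matter.

Next let $W\subset\mathbb R^3$ be the Whitehead manifold, which is contractible but not homeomorphic to $\mathbb R^3$ [18]. Then a sampled regulating feedback exists. In contrast, no locally Lipschitz feedback regulates $y$ to $0$ if solutions are understood in the classical sense. Such a feedback would carry each compact subset of an orbit diffeomorphic to $W$ into a small ball. Cutting off the closed-loop field outside the region swept out would give a homeomorphism of $W$ with the same effect. Each compact subset of $W$ would then lie in an open $3$-cell, and Brown's theorem [19] would give $W\cong\mathbb R^3$.

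Finally, take $n_1=1$ and $\chi=y^2$. The feedback $v=-y/(2\varepsilon)$ globally stabilizes $y^*=0$, although the orbits with $H\ge0$ do not meet $D^*$. On these orbits, $z\to\infty$. So the boundedness requirement cannot be omitted from Theorem 2(a).

## 5. Conclusions

Under Assumption 1, the existence of a continuous sampled feedback that partially stabilizes a driftless system is decided by the topology of the individual orbits and a common overshoot bound. If the partial rank condition holds everywhere, the additional property needed for regulation to all set-points is that $y$ be a fibration on each orbit. This property also gives uniformity in the free variables and allows the system to follow a leader of bounded speed. Section 4.3 shows that the criterion of Theorem 2 is not sufficient for classical solutions. We leave the corresponding characterization open.
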